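\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}

\title{Bayesian Revision in Linear--Quadratic Mean Field Games under Erroneous Initial Information:\\ Small-Noise Restoration and Its Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-horizon linear--quadratic mean field game whose correct-information Riccati equation is solvable. The agents share a prior, start with erroneous information on the mean field, learn from their own states, and revise optimally at all times. We ask whether equilibria return to the correct-information benchmark as the idiosyncratic noise vanishes. Under a rank condition on convex combinations of the two Riccati solutions, all equilibria do, linear or not, uniformly over information structures with bounded variance of the initial mean field. The rates are explicit, and the regret rate is optimal. For stabilizable dynamics with injective input matrix, restoration for all costs, horizons and information structures is equivalent to the absence of invariant zeros. For Gaussian or finitely supported aggregate uncertainty, linear equilibria exist under the rank condition or left invertibility, without monotonicity. For these equilibria, with at most as many controls as states, we obtain a dichotomy. In state dimension at least two, almost every game restores the benchmark. In dimension one, restoration fails on an open set of games. There, for a scalar Gaussian or two-valued aggregate state, we compute the limit: the population hides its mean field until an explicit time, which can be the whole horizon.
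\end{abstract}

\section{Introduction}

In a mean field game (MFG), an agent can compute its equilibrium strategy without watching the population, provided that it knows the initial mean field \cite{HMC,LL}. Jin, Ren, Yao and Zhang \cite{JRYZ} studied linear--quadratic (LQ) games in which this initial information is wrong, and differently so for each agent. They observed that the mean field leaves a trace in every private trajectory. If there is no noise and all feedbacks are frozen up to a revision time, a Gramian condition lets each agent recover the errors exactly. With noise, they take the revision signal as given and close the agents' beliefs about one another after two layers by assumption.

This paper removes the frozen feedbacks and the closure assumption. Each agent is Bayesian and acts optimally on what it has seen. Its signal is then produced by other agents who are learning too, so the informativeness of the signal is an unknown of the problem. Does such a game have an equilibrium? When the noise is small, must the equilibrium be close to the correct-information one? If not, what does the population do instead?

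Continuations of \cite{JRYZ} treat repeated estimation by agents who regard their estimates as correct and shared \cite{JWYZ}, and replanning by two populations that do not anticipate later revisions \cite{JYZ}. Bertucci \cite{Ber} studies an unknown initial distribution when players learn nothing or observe costs publicly. Shmaya and Ziliotto \cite{SZ} study learning of a cost parameter, and Firoozi and Caines \cite{FC} study partially observed major--minor games. Private endogenous signals lead to Townsend's hierarchy of forecasts \cite{Tow}, which need not have a finite-state representation \cite{HT}. Babichenko \cite{Bab} characterizes linear equilibria of finite-player games of this kind as fixed points. It is known that equilibrium behavior can make observations uninformative \cite{SS,RW,HP}, even when the dispersion of information vanishes \cite{Gab}. In the other direction, Radner \cite{Rad} proved that fully revealing equilibria exist generically in a static market.

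Our main estimate covers all equilibria at once and does not solve the hierarchy. It uses two known tools: the weakly unobservable subspaces of systems with unknown inputs \cite{Hau,TSH}, and the treatment of higher-order expectations as powers of an operator \cite{Sam,GM}. The new step is an alternative on each short time window. Either the agents learn a fixed fraction of what they did not know, or the average-expectation operator is nearly constant on the mean field. In the second case the spectral theorem reduces identification to a rank condition on matrices, and the agents learn anyway.

Assuming throughout that the correct-information Riccati equation is solvable, we prove the following.
\begin{itemize}
\item Under the rank condition, every equilibrium converges to the benchmark at an explicit rate as the noise vanishes (Theorem~\ref{thm:main}). The errors may have any law and any correlation, and the equilibria may be nonlinear. For stabilizable dynamics with injective input matrix, convergence for all costs, horizons and information structures holds exactly when there are no invariant zeros (Theorem~\ref{thm:zeros}).
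\item For Gaussian or finite information structures, linear equilibria exist under the rank condition or left invertibility. No monotonicity or further restriction on the horizon is needed (Theorem~\ref{thm:exist}).
\item In state dimension $n\ge2$ with $d\le n$ controls, these equilibria converge to the benchmark for almost every game (Theorem~\ref{thm:generic}). For $n=1$ this is false on an open set of games, where we find the exact limit for a scalar Gaussian or two-valued aggregate state (Theorem~\ref{thm:scalar}). Failure can occur although the Gramian of \cite{JRYZ} is nonsingular at every positive time.
\end{itemize}

Section~2 sets up the game. Section~3 proves restoration, Section~4 proves existence, and Section~5 treats generic and scalar games. Section~6 gives examples. Two longer proofs are in the Supplementary Material.

\section{Problem formulation and correct-information benchmark}

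\subsection{Model and information structure}

We work with a continuum of agents. For $0<\eps\le1$, a representative agent has state $x_t\in\R^n$, control $u_t\in\R^d$ and dynamics
\begin{equation}\label{eq:dyn}
dx_t=(Ax_t+Bu_t+y_t)\,dt+\eps\,dW_t,\qquad y_t:=Cz_t+F\bar u_t,\qquad x_0=X_0 .
\end{equation}
Here $z$ and $\bar u$ are the mean state and mean control, and $W$ is a standard Brownian motion in $\R^n$. The cost is that of \cite{JRYZ}:
\begin{align*}
\mathcal J(u)=\tfrac12\E\Big[&\int_0^T\big(\|x_t-s\|_{Q_I}^2+\|u_t\|_R^2+\|x_t-\Gamma z_t-\eta\|_Q^2\big)dt\\
&+\|x_T-\bar s\|^2_{\bar Q_I}+\|x_T-\bar\Gamma z_T-\bar\eta\|^2_{\bar Q}\Big].
\end{align*}
All matrices are constant and $\|x\|_M^2=x^\top Mx$.

An \emph{information structure} consists of a countably generated $\sigma$-field $\mathcal C$, a filtration $(\mathcal I_t)$ and an $\mathcal I_0$-measurable $X_0\in L^2$, with $W$ independent of $\mathcal C\vee\mathcal I_T$. Given $\mathcal C$, the agents are independent copies of the representative one, so $z_0=\E[X_0|\mathcal C]$. The filtration $(\mathcal I_t)$ is what the agent knows apart from the motion of its own state.

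The setting of \cite{JRYZ} corresponds to $\mathcal C=\sigma(z_0,\bar E)$ and $\mathcal I_t=\sigma(X_0,z_0+E)$. Here $E$ is the private error, $\bar E$ is its population average, and we place a prior on $(z_0,\bar E)$. Later signals and payoff-irrelevant common randomness are also allowed.

\begin{definition}
A $\mathcal C$-measurable process $\bar u$ with $\E\int_0^T|\bar u_t|^2dt<\infty$ determines $z$ and $y$ through $\dot z=Az+B\bar u+y$. Put
\[
Y_t=\int_0^ty_\tau\,d\tau+\eps W_t,\qquad \mathcal F_t=\mathcal I_t\vee\sigma(Y_\tau:\tau\le t).
\]
The process $\bar u$ is an \emph{equilibrium} if the minimizer $u$ of $\mathcal J$ among square-integrable $(\mathcal F_t)$-progressive controls satisfies $\E[u_t|\mathcal C]=\bar u_t$ for a.e.\ $t$.
\end{definition}

Since $Y_t=x_t-X_0-\int_0^t(Ax+Bu)\,d\tau$, observing $Y$ amounts to observing one's own state.

\subsection{Correct-information benchmark}

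Let $K=R^{-1}B^\top$ and
\begin{align}
-\dot P^1&=P^1A+A^\top P^1-P^1BKP^1+Q_I+Q,&P^1_T&=\bar Q_I+\bar Q,\notag\\
-\dot P^0&=P^0(A+C)+A^\top P^0-P^0(B+F)KP^0+Q_I+Q-Q\Gamma,&P^0_T&=P^1_T-\bar Q\bar\Gamma.\label{eq:P0}
\end{align}

\emph{Standing conditions.} As in \cite{JRYZ}, $R\succ0$, the weights $Q_I,Q,\bar Q_I,\bar Q$ are positive semidefinite, and \eqref{eq:P0} has a solution on $[0,T]$. These conditions are part of every statement below. Set
\[
\Delta_t=P^0_t-P^1_t,\qquad A^1_t=A-BKP^1_t,\qquad L_t=A+C-(B+F)KP^0_t,
\]
and let $\Phi(t,s)$ be the transition matrix of $L$.

The vectors $s,\bar s,\eta,\bar\eta$ only add deterministic terms to the linear equations below. Subtracting the benchmark mean trajectory started at $\E z_0$ removes these terms and changes no $\sigma$-field. We therefore take the four vectors and $\E z_0$ to be zero, and write $\sigma^2=\E|z_0|^2$. The benchmark, in which everyone knows $z_0$, is then
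\[
z^c_t=\Phi(t,0)z_0,\qquad \bar u^c_t=-KP^0_tz^c_t,\qquad u^c_t=-K(P^1_tx^c_t+\Delta_tz^c_t),
\]
where $x^c$ is driven by the same $X_0$ and $W$. A family of equilibria $(\bar u^\eps)$ for a fixed information structure \emph{restores the benchmark} if $\E\int_0^T|\bar u^\eps-\bar u^c|^2dt\to0$ as $\eps\to0$.

\subsection{Best response and the error operator}

Let $\mathbb H=L^2(\mathcal C)$, with norm $\|\cdot\|$. For $\xi\in\mathbb H$ define
\[
\Sigma_t\xi=\xi-\E\big[\E[\xi|\mathcal F_t]\,\big|\,\mathcal C\big],\qquad
[\xi]_t^2=\E\big|\xi-\E[\xi|\mathcal F_t]\big|^2 .
\]
Thus $\Sigma_t\xi$ is the population-average error in estimating $\xi$. The operator acts componentwise on vectors, so it commutes with deterministic matrices. We have $\langle\xi,(I-\Sigma_t)\xi'\rangle=\E(\E[\xi|\mathcal F_t]\,\E[\xi'|\mathcal F_t])$. Hence $\Sigma_t$ is self-adjoint and
\begin{equation}\label{eq:Sigma}
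0\preceq\Sigma_t\preceq\Sigma_s\preceq I\quad(s\le t),\qquad
\|\Sigma_t\xi\|\le\|\Sigma_t^{1/2}\xi\|=[\xi]_t\le\|\xi\| .
\end{equation}
For a deterministic matrix function $k$, the estimator $\int_0^tk\,dY$ gives
\begin{equation}\label{eq:est}
\Big[\int_0^tk_\tau y_\tau\,d\tau\Big]_t\le\eps\,\|k\|_{L^2(0,t)} .
\end{equation}

Given $\bar u$, define $g$ pathwise by
\begin{equation}\label{eq:g}
-\dot g=(A^1)^\top g+P^1y-Q\Gamma z,\qquad g_T=-\bar Q\bar\Gamma z_T .
\end{equation}
The \emph{regret} $\mathcal R$ is the amount by which one agent's optimal cost would fall if it were told $\mathcal C$.

\begin{lemma}\label{lem:br}
The unique optimal control is $u_t=-K(P^1_tx_t+\E[g_t|\mathcal F_t])$, and $\mathcal R=\frac12\int_0^T[R^{1/2}Kg_t]_t^2dt$. The process $\bar u$ is an equilibrium if and only if
\begin{equation}\label{eq:eq}
\bar u_t=-K\big(P^1_tz_t+(I-\Sigma_t)g_t\big)\quad\text{for a.e. }t.
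\end{equation}
In terms of $v=\bar u+KP^0z$ and $r=g-\Delta z$, this is the case $\kappa=1$ of
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot z&=Lz+(B+F)v,\\
-\dot r&=(A^1)^\top r+(P^0F+\Delta B)v,\qquad r_T=0,\\
v_t&=\kappa K\big(\Delta_t\Sigma_tz_t-(I-\Sigma_t)r_t\big),
\end{aligned}\right.
\end{equation}
where $\Sigma$ is generated by the drift $y=(C-FKP^0)z+Fv$.
\end{lemma}

\begin{proof}
In the filtration $\mathcal C\vee\mathcal I_T\vee\sigma(W_\tau:\tau\le t)$, the process $W$ is Brownian and $z,y,g$ are known initially. It\^o's formula for $\frac12x^\top P^1x+g^\top x$ gives
\[
\mathcal J(u)=\mathcal J_*+\tfrac12\E\int_0^T\|u+K(P^1x+g)\|_R^2\,dt,
\]
with $\mathcal J_*$ independent of $u$. Since $u_t+KP^1_tx_t$ is $\mathcal F_t$-measurable, orthogonal projection gives the optimal control and the regret.

Let $\bar x_t=\E[x_t|\mathcal C]$. Then $\E[u_t|\mathcal C]=-K(P^1_t\bar x_t+(I-\Sigma_t)g_t)$. If either \eqref{eq:eq} or the equilibrium condition holds, $\bar x-z$ solves a homogeneous linear equation from zero. So $\bar x=z$ and the other condition holds.

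Finally, subtracting the Riccati equations gives
\begin{equation}\label{eq:Delta}
-\dot\Delta=\Delta L+(A^1)^\top\Delta+P^1(C-FKP^0)-Q\Gamma,
\end{equation}
and \eqref{eq:sys} follows by substitution.
\end{proof}

We keep a parameter $\kappa\in[0,1]$ for the existence proof. Below, $c$ denotes constants that depend only on the model matrices and $T$. For any solution of \eqref{eq:sys}, put
\[
\rho_t=[z_t]_t,\qquad m_t=\int_t^T\rho_\tau\,d\tau .
\]
We have $\|v_t\|\le c(\rho_t+\|r_t\|)$. Gronwall's inequality, applied backward in time, yields
\begin{equation}\label{eq:basic}
\|r_t\|+\int_t^T\|v_\tau\|\,d\tau\le cm_t,\qquad \|z_t-\Phi(t,s)z_s\|\le cm_s\quad(s\le t).
\end{equation}

\section{Restoration of the correct-information equilibrium}

\subsection{Information from the private trajectory}

From an agent's point of view, $\bar u$ is an unknown input to a system with output $y$. Following \cite[Ch.~7]{TSH}, put $\mathcal V_0=\R^n$ and
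\[
\mathcal V_{k+1}=\{x:\ Cx+Fu=0\text{ and }Ax+Bu\in\mathcal V_k\text{ for some }u\}.
\]
These subspaces decrease and are constant from $k=n$ on. Let $\Pi_k$ be the orthogonal projector onto $\mathcal V_k^\perp$, and set
\[
\mathsf C_k=\begin{pmatrix}C\\\Pi_{k-1}A\end{pmatrix},\qquad
\mathsf F_k=\begin{pmatrix}F\\\Pi_{k-1}B\end{pmatrix},\qquad
o^k=\mathsf C_kz+\mathsf F_k\bar u .
\]

\begin{lemma}\label{lem:out}
There are constant matrices $N_{kj}$, depending only on $(A,B,C,F)$, such that $o^k=\sum_{j<k}N_{kj}y^{(j)}$ pathwise, as distributions on $(0,T)$.
\end{lemma}

\begin{proof}
For $k=1$ we have $o^1=(y,0)$. Since $\mathsf C_kx+\mathsf F_ku=0$ implies $\Pi_kx=0$, there is a constant matrix $M$ with $\Pi_kz=Mo^k$. The lower block of $o^{k+1}$ is $\Pi_k(\dot z-y)=M\dot o^k-\Pi_ky$, which completes the induction.
\end{proof}

\begin{assumption}[Rank condition of order $\nu$]\label{ass:rank}
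Let $1\le\nu\le n+1$ and $P^\mu_t=(1-\mu)P^0_t+\mu P^1_t$. Then
\[
\rank(\mathsf C_\nu-\mathsf F_\nu KP^\mu_t)=n\qquad\text{for all }t\in[0,T],\ \mu\in[0,1].
\]
\end{assumption}

The gain $-KP^0$ describes a population that knows its mean, and $-KP^1$ one that is unaware of a shift in it. The assumption says that no mixture of the two conceals a direction of the mean field. For $\nu=1$ it reads $\det(C-FKP^\mu_t)\ne0$. If $\mathcal V_\nu=\{0\}$, it holds for every cost.

\subsection{Convergence of all equilibria}

Define
\[
a_1=\eps,\qquad b_1=\eps^2\log(e/\eps),\qquad a_\nu=b_\nu=\eps^{2/(2\nu-1)}\quad(\nu\ge2).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rank}, for every information structure, every $\eps\in(0,1]$ and every equilibrium,
\[
\Big(\E\sup_{t\le T}|z_t-z^c_t|^2\Big)^{1/2}\le c(1+\sigma)a_\nu,\qquad
\E\int_0^T|u_t-u^c_t|^2dt+\mathcal R\le c(1+\sigma)^2b_\nu .
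\]
In particular, every family of equilibria restores the benchmark.
\end{theorem}

The key step is the following contraction.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{ass:rank} there are $q<1$ and $h_0>0$, depending only on the model matrices and $T$, such that every solution of \eqref{eq:sys} with $\kappa\in[0,1]$ satisfies
\begin{equation}\label{eq:window}
\rho_t\le q\rho_{t-h}+c\eps h^{1/2-\nu}+cm_{t-h},\qquad 0<h\le\min(h_0,t).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=t-h$ and $\xi=z_s$. Fix a smooth probability density with compact support in $(0,1)$, and let $\chi$ be its rescaling to $(s,t)$. By Lemma~\ref{lem:out}, integration by parts and \eqref{eq:est},
\begin{equation}\label{eq:avg}
\Big[\int_s^t\chi_\tau o^\nu_\tau\,d\tau\Big]_t\le c\eps h^{1/2-\nu}.
\end{equation}

For an operator $S$ on $\mathbb H$ write $O_\tau(S)=\mathsf C_\nu-\mathsf F_\nu K(P^0_\tau-\kappa\Delta_\tau S)$. By \eqref{eq:sys},
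\[
o^\nu_\tau=O_\tau(\Sigma_\tau)z_\tau-\kappa\mathsf F_\nu K(I-\Sigma_\tau)r_\tau .
\]
For $\tau\in(s,t)$ we compare this with $O_s(\Sigma_t)\xi$ in three steps. First, by \eqref{eq:basic},
\[
\|o^\nu_\tau-O_\tau(\Sigma_\tau)\Phi(\tau,s)\xi\|\le cm_s .
\]
Second, $O_\tau(\Sigma_\tau)\Phi(\tau,s)\xi-O_s(\Sigma_\tau)\xi=M_1\xi+M_2\Sigma_\tau\xi$ with matrices of size at most $ch$. By \eqref{eq:Sigma}, its seminorm $[\cdot]_t$ is at most $ch\rho_s$. Third, since $0\preceq\Sigma_\tau-\Sigma_t\preceq I$,
\[
\|(\Sigma_\tau-\Sigma_t)\xi\|^2\le\langle\xi,(\Sigma_\tau-\Sigma_t)\xi\rangle\le\rho_s^2-[\xi]_t^2 .
\]
Together with \eqref{eq:avg}, these bounds give
\[
[O_s(\Sigma_t)\xi]_t\le c\Big(\eps h^{1/2-\nu}+m_s+h\rho_s+\big(\rho_s^2-[\xi]_t^2\big)^{1/2}\Big).
\]

By compactness, the matrices in Assumption~\ref{ass:rank} have least singular value at least some $c_0>0$. By the spectral theorem, $\Sigma_t$ is unitarily equivalent to multiplication by a function $\mu$ with values in $[0,1]$. Then $O_s(\Sigma_t)$ becomes multiplication by $\mathsf C_\nu-\mathsf F_\nu KP_s^{\kappa\mu}$. Therefore
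\[
[O_s(\Sigma_t)\xi]_t=\|O_s(\Sigma_t)\Sigma_t^{1/2}\xi\|\ge c_0[\xi]_t .
\]
For a constant $c_1$ we obtain
\[
[\xi]_t^2\le c_1\big(\eps^2h^{1-2\nu}+m_s^2+(1+h^2)\rho_s^2-[\xi]_t^2\big).
\]
Moving the last term to the left gives
\[
[\xi]_t\le\Big(\frac{c_1}{1+c_1}\Big)^{1/2}(1+h)\rho_s+\eps h^{1/2-\nu}+m_s .
\]
Finally, $\rho_t\le(1+ch)[\xi]_t+cm_s$ by \eqref{eq:basic}. Taking $h_0$ small proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 2 apply to every $\kappa\in[0,1]$.

\emph{Step 1: a pointwise bound.} By \eqref{eq:basic}, $\rho_t\le c(\sigma+m_0)<\infty$. Choose $\delta\in(0,1)$ with $\delta T\le h_0$ and $q':=q(1-\delta)^{1/2-\nu}<1$. The number
\[
\Lambda=\sup_{0<t\le T}\frac{\rho_t}{\eps t^{1/2-\nu}+m_0}
\]
is finite. Inequality \eqref{eq:window} with $h=\delta t$ gives $\Lambda\le q'\Lambda+c$, so $\Lambda\le c$. Hence
\begin{equation}\label{eq:point}
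\rho_t\le c\big((1+\sigma)\omega_t+m_0\big),\qquad\omega_t:=\min(1,\eps t^{1/2-\nu}).
\end{equation}
Direct integration gives $\int_0^T\omega\le ca_\nu$ and $\int_0^T\omega^2\le cb_\nu$. Also $\eps\le a_\nu$ and $a_\nu^2\le b_\nu$.

\emph{Step 2: the forward-looking term.} For $\beta>0$ let $I_\beta=\int_0^Te^{\beta t}\rho_t\,dt$. Then $m_0\le I_\beta$ and $\int_0^Te^{\beta t}m_t\,dt\le I_\beta/\beta$. Fix $h\le\min(h_0,T)$. Use \eqref{eq:point} on $[0,h]$ and \eqref{eq:window} on $[h,T]$ to get
\[
I_\beta\le e^{\beta h}(q+c/\beta+ch)I_\beta+c_{\beta,h}(1+\sigma)a_\nu .
\]
Choose $\beta$ large and then $h$ small, so that the coefficient of $I_\beta$ on the right is less than one. This gives
\begin{equation}\label{eq:m0}
m_0\le c(1+\sigma)a_\nu .
\end{equation}

\emph{Step 3: conclusion.} Pathwise, $\sup_t|z_t-z_t^c|\le c\int_0^T|v|\,dt$. The first assertion follows from \eqref{eq:basic} and \eqref{eq:m0}. Since $g=\Delta z+r$, each of
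\[
[g_t]_t,\qquad\|\E[g_t|\mathcal F_t]-\Delta_tz^c_t\|,\qquad\|y_t-Cz^c_t-F\bar u^c_t\|
\]
is at most $c(\rho_t+m_0)$. Gronwall's inequality for $x-x^c$ gives the same bound for $\|u_t-u^c_t\|$. Square and integrate, using \eqref{eq:point} and \eqref{eq:m0}. Restoration follows by conditioning on $\mathcal C$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For every $\nu\ge1$ there are a game satisfying Assumption~\ref{ass:rank} of order $\nu$ and an information structure such that, for all small $\eps$, equilibria exist and each of them has $\mathcal R\ge b_\nu/c$.
\end{proposition}

The proof is in the Supplementary Material.

\subsection{Characterization by invariant zeros}

When $\rank B=d$, the condition $\mathcal V_n=\{0\}$ is equivalent to
\[
\rank\begin{pmatrix}A-\lambda I&B\\C&F\end{pmatrix}=n+d\qquad\text{for all }\lambda\in\mathbb C;
\]
see \cite[Ch.~7]{TSH}. We then say that there are \emph{no invariant zeros}.

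\begin{theorem}\label{thm:zeros}
Let $(A,B)$ be stabilizable and $\rank B=d$. The following are equivalent.
\begin{enumerate}
\item[(i)] The system $(A,B,C,F)$ has no invariant zeros.
\item[(ii)] For all costs and horizons satisfying the standing conditions, and all information structures, every family of equilibria restores the benchmark.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). Suppose $\mathcal V:=\mathcal V_n\ne\{0\}$. Since $\mathcal V_{n+1}=\mathcal V$, there is a matrix $\mathsf L$ with $(C+F\mathsf L)\mathcal V=0$ such that $N=A+B\mathsf L$ preserves $\mathcal V$.

The set of $P\succ0$ with $Q(P):=PBB^\top P-PA-A^\top P\succ0$ is open, and it is nonempty by stabilizability. For $x\ne0$, the map $P\mapsto B^\top Px$ is not constant on any open set. So we can choose $P$ in this set with $(\mathsf L+B^\top P)\mathcal V\ne0$. Take $R=I$, $Q_I=\bar Q_I=0$, $Q=Q(P)$ and $\bar Q=P$. Then $P^1\equiv P$.

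As $B^\top$ is onto, some matrix $G$ satisfies $B^\top(P+G/2)=-\mathsf L$. Define $\Gamma,\bar\Gamma$ by
\[
Q\Gamma=GN+(A^1)^\top G,\qquad\bar Q\bar\Gamma=-G,
\]
and take $T$ so small that $P^0$ exists. Let $z_0$ be standard Gaussian on $\mathcal V$, and let $X_0-z_0$ be an independent copy of it. Put $\mathcal C=\sigma(z_0)$ and $\mathcal I_t=\sigma(X_0)$.

Consider $z_t=e^{Nt}z_0$ and $\bar u=\mathsf Lz$. Then $y\equiv0$, so $Y$ carries no information and $\Sigma_tz_0=z_0/2$. Equation \eqref{eq:g} is solved by $g=Gz$. Thus \eqref{eq:eq} holds for every $\eps$. But $v$ is continuous and $v_T=B^\top Gz_T/2=-(\mathsf L+B^\top P)z_T\ne0$. Hence $\bar u\ne\bar u^c$, and (ii) fails.
\end{proof}

\section{Existence and finite-dimensional closure}

We use two classes of information structures, both with $\mathcal I_t=\mathcal I_0$ for all $t$.
\begin{itemize}
\item \emph{Gaussian:} $\mathcal C=\sigma(\theta)$ with $\theta\sim\mathcal N(0,I_p)$, and $\mathcal I_0$ is generated by a vector that contains $X_0$ and is jointly Gaussian with $\theta$.
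\item \emph{Finite:} $\mathcal C$ is finite and $\mathcal I_0$ is arbitrary. Here $\theta\in\R^p$ lists an orthonormal basis of the centered elements of $\mathbb H$.
\end{itemize}
In both cases $z_0=Z_0\theta$. An equilibrium is \emph{linear} if $\bar u_t$ is a deterministic matrix times $\theta$. Taking expectations in \eqref{eq:sys} gives $\E v=-\kappa K\E r$, so $r,v,z$ are centered. Hence in the finite case every equilibrium is linear.

Suppose that $y_t=H_t\theta$, and put $J_t=\eps^{-2}\int_0^tH^\top H\,d\tau$. The posterior of $\theta$ at time $t$ is its law given $\mathcal I_0$, reweighted by
\[
\exp\Big(\eps^{-2}\theta^\top\!\int_0^tH^\top dY-\tfrac12\theta^\top J_t\theta\Big).
\]
In both classes $\Sigma_t$ preserves the span of the coordinates of $\theta$. Consequently
\begin{equation}\label{eq:S}
\Sigma_t\theta=S(J_t)\theta,\qquad S(J):=\E\operatorname{Cov}\big(\theta\,\big|\,\mathcal I_0,\ J\theta+J^{1/2}\zeta\big),
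\end{equation}
where $\zeta$ is an independent standard Gaussian vector. The function $S$ is continuous. In the Gaussian case $S(J)=S(0)(I+JS(0))^{-1}$, and in the finite case continuity follows from Bayes' formula and dominated convergence.

The $k$th-order average expectation of $\theta$ is $(I-S(J_t))^k\theta$, so one matrix describes all layers of the hierarchy. Equations for an endogenous precision such as $J_t$ are familiar in social learning \cite{AW}.

\begin{theorem}\label{thm:exist}
Suppose that Assumption~\ref{ass:rank} holds, or that $\rank\mathsf F_k=d$ for some $k$ (left invertibility; $\rank F=d$ suffices). Then for every Gaussian or finite information structure and every $\eps\in(0,1]$, a linear equilibrium exists. Moreover, every equilibrium satisfies
\begin{equation}\label{eq:apriori}
\|z_t\|+\|r_t\|+\|v_t\|\le c(1+\sigma)\qquad\text{for a.e. }t .
\end{equation}
\end{theorem}

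\begin{proof}
We first prove \eqref{eq:apriori} for all solutions of \eqref{eq:sys} with $\kappa\in[0,1]$. By \eqref{eq:basic} it suffices to bound the finite number $\bar\rho=\sup_t\rho_t$. Under Assumption~\ref{ass:rank}, use \eqref{eq:point} and \eqref{eq:m0}.

If $\rank\mathsf F_k=d$, then $\bar u$ is a fixed linear function of $(z,o^k)$. Hence $\dot z=\tilde Az+\tilde Bo^k$ with constant matrices, and
\[
z_t=e^{\tilde At}z_0+\int_0^te^{\tilde A(t-\tau)}\tilde Bo^k_\tau\,d\tau,\qquad\|o^k_\tau\|\le c(\sigma+\bar\rho).
\]
Fix $h>0$. For $t>2h$, take a smooth cutoff $0\le\chi\le1$ with compact support in $(0,t)$, equal to one on $[h,t-h]$, and with derivatives bounded in terms of $h$. For $t\le2h$, take $\chi=0$. By Lemma~\ref{lem:out} and \eqref{eq:est}, the part of the integral weighted by $\chi$ has seminorm at most $c_h\eps$. The rest has norm at most $ch(\sigma+\bar\rho)$. Thus $\bar\rho\le c\sigma+c_h\eps+ch(\sigma+\bar\rho)$, and a small $h$ gives the bound.

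Now let $V\in C([0,T];\R^{d\times p})$. With $v=V\theta$, the two differential equations in \eqref{eq:sys} give $z=Z\theta$ and $r=\mathsf R\theta$. These determine $H=(C-FKP^0)Z+FV$ and $J$. Define
\[
(\mathcal TV)_t=K\big(\Delta_tZ_tS(J_t)-\mathsf R_t(I-S(J_t))\big).
\]
The map $\mathcal T$ is continuous. On bounded sets of $V$, the paths $Z,\mathsf R,J$ are uniformly bounded and uniformly Lipschitz, so $\mathcal T$ is compact. By \eqref{eq:S}, each solution of $V=\kappa\mathcal TV$ solves \eqref{eq:sys}, and so obeys \eqref{eq:apriori}. Schaefer's fixed point theorem gives a fixed point of $\mathcal T$, which is a linear equilibrium.
\end{proof}

\section{Small-noise limits of generic and scalar games}

\subsection{Structure of the limits}

In this subsection $d=n$ and $B,F$ are invertible, so invariant zeros are always present. Put
\[
P^*=(FK)^{-1}C,\qquad N=A-BF^{-1}C,\qquad U_t=P^*-P^1_t .
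\]
The mean control $-KP^*z$ is the one that makes $y$ vanish. For $\tau\in[0,T]$, let $\mathsf G^\tau$ solve
\begin{equation}\label{eq:G}
-\dot{\mathsf G}^\tau=\mathsf G^\tau N+(A^1)^\top\mathsf G^\tau-Q\Gamma,\qquad\mathsf G^\tau_\tau=\Delta_\tau .
\end{equation}
For a linear equilibrium write $(z,g,r,v,y)=(Z,G,\mathsf R,V,H)\theta$ and $S_t=S(J_t)$. Then
\begin{equation}\label{eq:lin}
\dot Z=NZ+(I+BF^{-1})H,\qquad H=FK\big(UZ-G(I-S_t)\big).
\end{equation}
We use the continuous versions of $H$ and $V$ given by \eqref{eq:lin} and \eqref{eq:sys}.

\begin{lemma}\label{lem:limit}
Fix a Gaussian or finite information structure. Every sequence of linear equilibria with $\eps\to0$ has a subsequence along which $Z,G$ converge uniformly and $S_t,H,V$ converge pointwise and boundedly. Denote the limits by the same letters, and put $t_1=\sup(\{0\}\cup\{t:Z_0S_t\ne0\})$.
\begin{enumerate}
\item[(a)] $V=0$ on $(t_1,T]$ and $G=\Delta Z$ on $[t_1,T]$.
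\item[(b)] If $t_1>0$, the range of $S_t$ is constant for $t<t_1$ near $t_1$. The orthogonal projector $\Pi$ onto it satisfies $Z_0\Pi\ne0$, and on $[0,t_1]$
\[
H_t\Pi=0\ \text{a.e.},\qquad Z_t\Pi=e^{Nt}Z_0\Pi,\qquad G_t\Pi=\mathsf G^{t_1}_tZ_t\Pi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, $Z$ and $G$ are uniformly bounded and uniformly Lipschitz. The matrices $0\preceq S_t\preceq I$ decrease in $t$. The theorems of Arzel\`a--Ascoli and Helly give the subsequence, and the limits satisfy the matrix forms of \eqref{eq:g}, \eqref{eq:sys} and \eqref{eq:lin}.

Passing to the limit in \eqref{eq:est} gives $(\int_0^sH\,d\tau)S_t^{1/2}=0$ for $s\le t$. Thus $H_sS_t=0$ for a.e.\ $s<t$, and \eqref{eq:lin} gives $Z_tS_t=e^{Nt}Z_0S_t$. For $t>t_1$ this vanishes, so $V=-K\mathsf R(I-S_t)$ there. The backward equation then forces $\mathsf R=V=0$, which proves (a).

The ranges of $S_t$ decrease, so they change finitely many times. This gives $\Pi$ and the first two identities in (b). Both $G\Pi$ and $\mathsf G^{t_1}Z\Pi$ solve the differential equation in \eqref{eq:g} with $y=0$ and $z=Z\Pi$. They agree at $t_1$ by (a), hence on $[0,t_1]$.
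\end{proof}

\subsection{Generic restoration in dimension at least two}

\begin{theorem}\label{thm:generic}
Fix $T>0$, $n\ge2$ and $1\le d\le n$. For Lebesgue-almost every choice of the model matrices satisfying the standing conditions, linear equilibria exist for all Gaussian or finite information structures and all $\eps\in(0,1]$, and every family of them restores the benchmark. If $d<n$, restoration holds for all equilibria and all information structures.
\end{theorem}

For $d<n$ there are generically no invariant zeros. For $d=n$ the reason is the self-adjointness of $\Sigma_t$. Suppose $t_1>0$ in Lemma~\ref{lem:limit}. Just before $t_1$, the projector $\Pi$ commutes with $S_t$, so $H\Pi=0$ reads
\[
UZ\Pi=\mathsf G^{t_1}Z\Pi(I-S_t).
\]
Multiply on the right by $(\mathsf G^{t_1}Z\Pi)^\top$ and put $\Xi=Z_0\Pi Z_0^\top\ne0$. It follows that
\begin{equation}\label{eq:symm}
U_te^{Nt}\,\Xi\,e^{N^\top t}(\mathsf G^{t_1}_t)^\top\quad\text{is symmetric.}
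\end{equation}
By analyticity this holds on all of $[0,T]$. In the Supplementary Material we complete the proof by showing that, for $n\ge2$, almost no game admits such a pair $(t_1,\Xi)$. For $n=1$, condition \eqref{eq:symm} is empty.

\subsection{Concealment in dimension one}

Let $n=d=1$, $b=BK$, $f=FK$ and
\[
\Upsilon(\lambda)=2AP^*-b(P^*)^2+Q_I+Q-Q\Gamma\lambda .
\]

\begin{assumption}\label{ass:scalar}
$BF>0$, and for all $t\in[0,T]$ we have $P^1_t<P^*<P^0_t$ and $\Upsilon(U_t/\Delta_t)>0$.
\end{assumption}

For each $T$ this defines an open set of games, and Section~6 shows that it is nonempty. Subtracting \eqref{eq:Delta} from \eqref{eq:G} gives
\begin{equation}\label{eq:Gformula}
\mathsf G^\tau_t=\Delta_t+\int_t^\tau e^{\int_t^s(N+A^1)}(P^0_s-P^*)(b\Delta_s+fP^0_s)\,ds .
\end{equation}
The integrand is positive. Hence $\ell^\tau_t:=U_t/\mathsf G^\tau_t$ lies in $(0,1)$ for $t\le\tau$, and $\varphi(\tau):=\ell^\tau_0$ is continuous and strictly decreasing.

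\begin{theorem}\label{thm:scalar}
Let Assumption~\ref{ass:scalar} hold. Take a Gaussian or finite information structure with $p=1$ and $z_0=\sigma\theta$, $\sigma>0$. Let $\lambda^\circ=1-S(0)$ be the fraction of the variance of $z_0$ explained by the initial information, and set
\[
\tau_*=\begin{cases}0,&\lambda^\circ\ge\varphi(0),\\
\varphi^{-1}(\lambda^\circ),&\varphi(T)<\lambda^\circ<\varphi(0),\\
T,&\lambda^\circ\le\varphi(T).\end{cases}
\]
Linear equilibria exist for all $\eps\in(0,1]$, and every family of them converges in $L^2(dt\otimes d\mathbb P)$ to the mean control given by
\[
\bar u_t=-KP^*z_t\quad(t<\tau_*),\qquad\bar u_t=-KP^0_tz_t\quad(t>\tau_*).
\]
The explained fraction $1-S(J_t)$ tends to $\ell^{\tau_*}_t<1$ for $0<t<\tau_*$, and to $1$ for $t>\tau_*$. In particular, the benchmark is restored if and only if $\lambda^\circ\ge\varphi(0)$. In the finite (two-valued) case, this describes all equilibria.
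\end{theorem}

\begin{proof}
Existence follows from Theorem~\ref{thm:exist}. Take a limit as in Lemma~\ref{lem:limit}, and mark the approximating equilibria by $\eps$.

On $(0,t_1)$ we have $H=0$ a.e., $Z_t=\sigma e^{Nt}$ and $G=\mathsf G^{t_1}Z$. Hence $1-S_t=\ell^{t_1}_t$ there, first for a.e.\ $t$ and then for all $t$ by monotonicity. On $(t_1,T]$ we have $S_t=0$, $\dot Z=LZ$ and $G=\Delta Z$. Thus $Z$ and $G$ are positive on $[0,T]$, and
\begin{equation}\label{eq:neg}
H=f(P^*-P^0)Z<0\qquad\text{on }(t_1,T].
\end{equation}
It remains to show that $t_1=\tau_*$. As $\varphi$ is strictly decreasing, it suffices to prove
\[
t_1>0\ \Rightarrow\ \varphi(t_1)\ge\lambda^\circ,\qquad\qquad t_1<T\ \Rightarrow\ \varphi(t_1)\le\lambda^\circ .
\]
The first implication follows from $1-S_t\ge\lambda^\circ$ by letting $t\downarrow0$.

For the second, note that the Riccati equation for $P^1$ gives
\begin{equation}\label{eq:U}
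\dot U=\Upsilon(0)-(N+A^1)U .
\end{equation}
With \eqref{eq:G}, this yields $\dot\ell^\tau=\Upsilon(\ell^\tau)/\mathsf G^\tau$. So $\Upsilon(\ell^\tau)$ solves a homogeneous linear equation on $[0,\tau]$ and keeps the positive sign it has at $\tau$. The ratio $UZ/G$ equals $\ell^{t_1}$ before $t_1$ and $U/\Delta$ afterwards. Hence $\Upsilon(UZ/G)>0$ on $[0,T]$. By uniform convergence, $Z^\eps$, $G^\eps$ and $\Upsilon(UZ^\eps/G^\eps)$ are positive on $[0,T]$ for small $\eps$.

Suppose that $\varphi(t_1)>\lambda^\circ$. Write $\lambda^\eps=1-S(J^\eps)$, so that $H^\eps=f(UZ^\eps-\lambda^\eps G^\eps)$. Then $H^\eps_0\to fG_0(\varphi(t_1)-\lambda^\circ)>0$.

The function $S$ is Lipschitz. This is explicit in the Gaussian case. In the finite case, $-S'$ is the mean square of the posterior variance \cite{GWSV}, which is bounded. At a zero of $H^\eps$ we have $\dot J^\eps=0$, so $\lambda^\eps$ has derivative zero there. At such a point $\lambda^\eps=UZ^\eps/G^\eps$, and \eqref{eq:g}, \eqref{eq:lin} and \eqref{eq:U} give
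\[
\dot H^\eps=f\big(\dot UZ^\eps+UNZ^\eps+\lambda^\eps(A^1G^\eps-Q\Gamma Z^\eps)\big)=f\,\Upsilon(\lambda^\eps)Z^\eps>0 .
\]
A function that starts positive cannot have positive derivative at its first zero. So $H^\eps>0$ on $[0,T]$ for small $\eps$, and $H\ge0$. By \eqref{eq:neg}, $t_1=T$. This proves the second implication.
\end{proof}

Before $\tau_*$, the agents know just enough for their mean control to cancel the trace of the mean field in the private drift. If $0<\tau_*<T$, all remaining uncertainty disappears at once at time $\tau_*$.

\section{Examples}

\subsection{The numerical example of Jin, Ren, Yao and Zhang}

In \cite[Sec.~6]{JRYZ}, $A=-I_2$, $B=F=\frac12I_2$, and $C$, $\Gamma$, $\bar\Gamma$ and all weights equal $I_2$. Both Riccati solutions are multiples of $I_2$, with coefficients solving
\[
-\dot P^1=2-2P^1-\tfrac14(P^1)^2,\quad P^1_T=2,\qquad
-\dot P^0=1-P^0-\tfrac12(P^0)^2,\quad P^0_T=1 .
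\]
They stay in $[0,2]$, so $C-FKP^\mu_t\succeq\frac12I_2$. Theorem~\ref{thm:main} applies with $\nu=1$ on every horizon. Whatever the law of the errors, each equilibrium has mean-field deviation $O(\eps)$ and regret $O(\eps^2\log(1/\eps))$.

\subsection{Concealment despite a nonsingular Gramian}

Take
\[
A=0,\quad B=F=R=Q=\bar Q=1,\quad Q_I=\bar Q_I=0,\quad C=2,\quad\Gamma=-11,\quad\bar\Gamma=-2 .
\]
Then $P^1\equiv1$, $P^*=2$, $P^0\equiv3$ and $\Upsilon(\lambda)=11\lambda-3$. Assumption~\ref{ass:scalar} holds for every $T$, and \eqref{eq:Gformula} gives
\[
\varphi(\tau)=\frac3{11-5e^{-3\tau}} .
\]
The two observation kernels of \cite[Sec.~4]{JRYZ} are $e^{-4t}$ and $-1-e^{-4t}$. They are linearly independent, so the Gramian is nonsingular at every positive revision time. With frozen feedbacks and no noise, recovery would be exact.

Under Bayesian revision, Theorem~\ref{thm:scalar} gives three regimes.
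\begin{itemize}
\item If $\lambda^\circ\ge\frac12$, the limit is the benchmark $z_t=e^{-4t}z_0$.
\item If $\frac3{11}<\lambda^\circ<\frac12$, the mean field stays concealed until $\min\{T,\frac13\log\frac{5\lambda^\circ}{11\lambda^\circ-3}\}$.
\item If $\lambda^\circ\le\frac3{11}$, the limit is $z_t=e^{-2t}z_0$ on all of $[0,T]$, however large $T$ is.
\end{itemize}

\section{Conclusion}

For Bayesian agents, correction of erroneous initial information depends on whether a partly informed population can cancel its own trace in the private dynamics. The rank condition excludes this for all equilibria and gives the optimal regret rate. For linear equilibria of Gaussian or finite information structures with $d\le n$, cancellation is confined to a null set of games when $n\ge2$, and it occurs on an open set when $n=1$.

We have not treated uniqueness at a fixed noise level, existence for general priors, or finite populations. It also remains open whether Theorem~\ref{thm:generic} extends to nonlinear equilibria when $d=n$.

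\section*{Supplementary Material}

\subsection*{S1\quad Proof of Proposition~\ref{prop:sharp}}

Let $n=\nu$ and $d=1$. Let $A$ be the shift, $(Ax)_j=x_{j+1}$ for $j<n$ and $(Ax)_n=0$. Take
\[
B=e_n,\quad C=e_ne_1^\top,\quad F=0,\quad R=1,\quad Q_I=Q=\bar Q_I=0,\quad\bar Q=\bar\Gamma=I .
\]
Then $P^0\equiv0$ and $P^1\succ0$. Also $\mathcal V_k=\{x_1=\dots=x_k=0\}$, so Assumption~\ref{ass:rank} holds with order $\nu$. Let $X_0=(\theta+\zeta)e_n$ with independent standard Gaussians $\theta,\zeta$, and put $\mathcal C=\sigma(\theta)$, $\mathcal I_t=\sigma(X_0)$. Equilibria exist by Theorem~\ref{thm:exist}. Fix any one of them, linear or not.

We have $e_1^\top e^{(A+C)t}e_n=O(t^{\nu-1})$. Thus $y^c_t:=Cz^c_t=O(t^{\nu-1})\theta$. By \eqref{eq:basic} and \eqref{eq:m0}, also $\|y_t-y^c_t\|\le ct^{\nu-1}a_\nu$.

Compare the laws of $(\theta,X_0,Y_{[0,t]})$ under the drifts $y$ and $y^c$. Their relative entropy is
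\[
\frac1{2\eps^2}\int_0^t\|y-y^c\|^2d\tau\le ct^{2\nu-1}a_\nu^2\eps^{-2}.
\]
If $\nu=1$, this is at most $1/8$ for $t\le t_*$, a small constant. If $\nu\ge2$, it is at most $1/8$ for $t\le a_\nu$ and $\eps$ small. For these $t$, Pinsker's inequality bounds the total variation distance by $1/4$.

Under the drift $y^c$, the posterior of $\theta$ is Gaussian with variance $s_t^2\ge(2+ct^{2\nu-1}\eps^{-2})^{-1}$. Every estimator then errs by at least $s_t/2$ with probability at least $1/2$. Under the drift $y$ this probability is at least $1/4$, so $[\theta]_t\ge s_t/4$.

Finally, $Kg_t$ differs from $-e_n^\top P^1_te^{(A+C)t}e_n\,\theta$ by at most $ca_\nu$ in norm, and the coefficient of $\theta$ is nonzero at $t=0$. Hence $[Kg_t]_t\ge s_t/c-ca_\nu$ for small $t$ in the stated ranges. For $\nu\ge2$, integrate the square over $[0,a_\nu]$. For $\nu=1$, decrease $t_*$ so that $[Kg_t]_t\ge\eps t^{-1/2}/c$ on $[\eps^2,t_*]$, and integrate over that interval. In both cases Lemma~\ref{lem:br} gives $\mathcal R\ge b_\nu/c$.\hfill$\square$

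\subsection*{S2\quad Proof of Theorem~\ref{thm:generic}}

For almost every game $\rank F=d$, so existence follows from Theorem~\ref{thm:exist}.

\emph{The case $d<n$.} Put $F^+=(F^\top F)^{-1}F^\top$. Then $\mathcal V_n$ is the unobservable subspace of the pair $(A-BF^+C,\,(I-FF^+)C)$. Its observability matrix is rational in the data. It has full rank when $B=0$, $F=(e_1,\dots,e_d)$, $C=e_ne_1^\top$ and $A$ is the shift. So $\mathcal V_n=\{0\}$ almost everywhere, and Theorem~\ref{thm:main} applies.

\emph{The case $d=n$.} We may assume that $B,F,Q,\bar Q$ are invertible. Call a game \emph{exceptional} if \eqref{eq:symm} holds on $[0,T]$ for some $t_1\in[0,T]$ and some $\Xi\succeq0$ of trace one. For any other game, every limit in Lemma~\ref{lem:limit} has $t_1=0$, so the benchmark is restored. The exceptional set is $\sigma$-compact, hence measurable. We show that it is null.

Let $-\dot\Psi=(A^1)^\top\Psi$ with $\Psi_T=I$, and put
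\[
\gamma=Q\Gamma,\qquad M_t=\Psi_t^{-1}U_te^{Nt},\qquad D_t=\Psi_t^{-1}\mathsf G^{t_1}_te^{Nt}.
\]
Then \eqref{eq:G} and \eqref{eq:symm} give
\begin{equation}\label{eq:MD}
\dot D_t=\Psi_t^{-1}\gamma e^{Nt},\qquad M_t\Xi D_t^\top\text{ is symmetric for all }t .
\end{equation}
The matrices $\Psi,N,M$ do not involve $\Gamma$ or $\bar\Gamma$.

\emph{Step 1: for almost all data, $N$ has simple eigenvalues and the matrices $M_t$ span $\R^{n\times n}$.} The matrix $N$ and the derivatives of $M_te^{-NT}$ at $t=T$ are rational functions of the data. As $M$ is analytic, one example suffices.

Take $B=F=I$ and $R\succ0$ with no zero entry. Take $A^1=\operatorname{diag}(\alpha_i)$ and $N=\operatorname{diag}(\beta_j)$, with $\alpha_i<0$, $\alpha_j\ne\beta_j$, and all sums $\alpha_i+\beta_j$ distinct. For small $\delta>0$, these are realized with $P^1\equiv\delta I$ by
\[
A=A^1+\delta R^{-1},\quad C=A-N,\quad Q_I+Q=-2\delta A^1-\delta^2R^{-1},\quad\bar Q_I+\bar Q=\delta I .
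\]
Then $U=R(A^1-N)$ has no zero entry. The entries $U_{ij}e^{(\alpha_i+\beta_j)(t-T)}$ of $M_te^{-NT}$ are therefore linearly independent functions, as required.

From now on fix all data other than $(\Gamma,\bar\Gamma)$, with these two properties.

\emph{Step 2: a dimension count.} A pair $(\gamma,D_T)\in\R^{2n^2}$ determines $D$. Let $\mathcal L(\Xi)$ be the linear space of pairs satisfying \eqref{eq:MD}, and let $k=\rank\Xi$.

If $(0,D_T)\in\mathcal L(\Xi)$, then $M\Xi D_T^\top$ is symmetric for every matrix $M$. Since $n\ge2$, testing with matrices $M$ of rank one gives $\Xi D_T^\top=0$. Hence $\mathcal L(\Xi)$ has codimension at least $nk$.

Suppose next that $\Xi=ww^\top$, where $w$ is not an eigenvector of $N$. We show that some $\gamma$ occurs in no pair of $\mathcal L(\Xi)$, so that the codimension is at least $n+1$. The analytic curve $M_tw$ spans $\R^n$, so $M_tw$ and $\dot M_tw$ are independent at some $t_*\in(0,T)$. Since $w$ and $Nw$ are independent, we can choose $\gamma$ with
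\[
\gamma e^{Nt_*}w=0,\qquad\Psi_{t_*}^{-1}\gamma e^{Nt_*}Nw=\dot M_{t_*}w .
\]
Then $\dot Dw=0$ and $\ddot Dw=\dot Mw$ at $t_*$. Symmetry in \eqref{eq:MD} would give $D_tw=\mu_tM_tw$ near $t_*$, with a smooth scalar $\mu$. The first derivative forces $\mu=\dot\mu=0$ at $t_*$. The second then gives $\dot Mw=\ddot\mu Mw$ at $t_*$, a contradiction.

The conditions \eqref{eq:MD} are bilinear in $\Xi$ and $(\gamma,D_T)$, so finitely many of them suffice. Thus $\mathcal B=\bigcup_\Xi\mathcal L(\Xi)$ is semialgebraic. The trace-one matrices $\Xi\succeq0$ fall into three classes:
\begin{center}
\begin{tabular}{lcc}
\hline
Class&Dimension of the class&Codimension of $\mathcal L(\Xi)$\\
\hline
rank $k\ge2$&$nk-\frac12k(k-1)-1$&$\ge nk$\\
$ww^\top$, $w$ not an eigenvector of $N$&$n-1$&$\ge n+1$\\
$ww^\top$, $w$ an eigenvector of $N$&$0$&$\ge n$\\
\hline
\end{tabular}
\end{center}
In each row the codimension exceeds the dimension by at least two. Hence $\dim\mathcal B\le2n^2-2$.

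\emph{Step 3: return to the cost parameters.} Given $(t_1,\gamma,D_T)$, solve the differential equation in \eqref{eq:P0}, with $Q\Gamma=\gamma$, forward from
\[
P^0_{t_1}=P^1_{t_1}+\Psi_{t_1}D_{t_1}e^{-Nt_1}.
\]
The map $(t_1,\gamma,D_T)\mapsto(\gamma,P^0_T)$ is smooth on the relatively open set where the solution reaches $T$. For an exceptional game, the identity $\mathsf G^{t_1}_{t_1}=\Delta_{t_1}$ shows that $(Q\Gamma,\,P^1_T-\bar Q\bar\Gamma)$ lies in the image of $[0,T]\times\mathcal B$. That set has dimension at most $2n^2-1$, so its image is null in $\R^{2n^2}$. As $Q$ and $\bar Q$ are invertible, the exceptional pairs $(\Gamma,\bar\Gamma)$ form a null set. Fubini's theorem completes the proof.\hfill$\square$

\end{document}
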